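# Crowdsourcing with Parity and Truthfulness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels for subjective tasks can be adjusted so that all protected groups receive positive labels at the same rate, but workers who care about the labels may then gain by lying. We study mechanisms that achieve exact demographic parity in expectation over disjoint groups and make honesty a dominant strategy without answer-dependent payments. Suppose that workers may weigh the groups arbitrarily and that the group sizes have a common divisor greater than one. We prove that every such mechanism that respects unanimity is equivalent, whenever the workers' own opinions are fair, to copying one worker drawn from a fixed distribution. If instead workers weigh all tasks equally, the answer depends on the share $w$ of the largest group. For $w>1/2$, we give a mechanism with approximation ratio $1/w$, which is optimal for an even number $n$ of workers. For $w<1/2$ and even group sizes, the best ratio tends to $3-2/n$ as the other groups' shares tend to zero. A single random worker already achieves this ratio.

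## 1 Introduction

Many crowdsourcing tasks ask for an opinion, for example whether a comment is offensive or whether an applicant deserves an interview. Goel and Faltings [1] showed how to collect fair labels for tasks with a ground truth. Their policy sends each task to a worker drawn from a probability vector $S$, which is chosen by a linear program. They left subjective tasks open, and anticipated that enforcing fairness on such tasks would give workers reasons to lie.

A small example confirms this concern. Take three groups with one task each, so that parity forces the same label on all three tasks. Let three workers hold the opinions $(1,1,0)$, $(1,1,0)$ and $(0,0,0)$. The fair labeling closest to the crowd is $(0,0,0)$. If the first worker reports $(1,1,1)$, it becomes $(1,1,1)$, which she prefers. Without the parity constraint there is no such problem, since majority vote is both optimal and truthful.

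We ask how much of the benefit of a crowd survives when both parity and truthfulness are required. Throughout, groups are disjoint, parity is required in expectation, and fees do not depend on answers. Our contributions are as follows.

1. We characterize truthful aggregation of fair opinions when workers may care about some groups more than others. If the group sizes have a common divisor greater than one, every fair, truthful and unanimous mechanism acts on such opinions like a policy of [1], with a vector $S$ that does not depend on the answers. This holds already for two groups. It also gives the exact optimal approximation ratio, $1+1/w_{\min}-2/n$, where $w_{\min}$ is the smallest group share.

2. When workers care equally about all tasks and one group has share $w>1/2$, we give a mechanism with ratio $1/w$. This is optimal for every such population when $n$ is even. With only $k\ge2$ answers per task, the ratio grows by a factor of at most $1/(1-k^{-1/2})$.

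3. We show that the threshold $1/2$ is sharp in the worst case over populations. For $w<1/2$, even group sizes and sufficiently small remaining groups, no truthful mechanism improves noticeably on the ratio $3-2/n$ of one random worker.

## 2 Related Work

**Empirical Studies:** Dressel and Farid [2] find racial disparities in crowd predictions of recidivism. Sap et al. [3] find them in hate speech annotation.

**Proposed Solutions:** Goel and Faltings [1] obtain error rate parity by mixing workers. Li et al. [4] and Singer et al. [5] aggregate labels under demographic parity, which needs no ground truth, and [5] derives the optimal fair aggregator. These works take the workers' answers as given.

**Truthful Classification:** With equal weights on tasks, our model is an instance of strategyproof classification with shared inputs. Meir et al. [6] show that a random dictator has ratio $3-2/n$ for every class of classifiers, and that the optimal randomized ratio for two constant classifiers is $2$. Our analysis of the random worker and our Theorem 2(ii) adapt their arguments. Meir et al. [7] prove that $3-2/n$ is tight for a specially constructed class. This does not determine the ratio under parity, where the requester has much more freedom and sometimes does better.

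**Random Dictatorship:** Gibbard [8] and Hylland [9] characterize random dictatorships on unrestricted preference domains; see also [10]. Barberà et al. [11] study deterministic voting on constrained sets of binary decisions. The result closest to our Theorem 1 is due to Roy and Sadhukhan [12], who obtain random dictatorship for committees of restricted size. Parity between two equal groups is such a restriction. However, their mechanisms must be truthful for all separable preferences, whereas our workers have only a binary opinion per task and one weight per group. The domain matters: without the weights, the optimal rule for two equal groups is truthful.

Our Lemma 2 is a version of Hortala-Vallve's theorem on linked decisions [13]. Its first step is a non-smooth form of an additivity argument of Barberà et al. [14]. Reasoning about the outcomes available to each of two agents is also standard; see Chen and Wang [15] for a recent use with linear utilities. We prove everything that we use.

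## 3 Model

There are $n\ge2$ workers and a set $T$ of $m$ tasks. A *population* is a partition of $T$ into $g\ge2$ groups $T_z$, known to the requester. Group $z$ has size $m_z$ and share $w_z=m_z/m$. We write $w$ and $w_{\min}$ for the largest and smallest shares.

The requester outputs a vector $y\in[0,1]^T$, where $y_t$ is the probability that task $t$ is labeled $1$. For $X\subseteq T$, let $y(X)=\sum_{t\in X}y_t$. The rate of group $z$ is $r_z(y)=y(T_z)/m_z$, and the overall rate is $r(y)=y(T)/m$.

**Definition 1 (Demographic Parity).** A vector $y$ is *$\delta$-fair* if $|r_z(y)-r_{z'}(y)|\le\delta$ for all $z,z'$. It is *fair* if this holds with $\delta=0$.

**Definition 2 (Type of a Worker).** A type consists of an *opinion* $x\in\{0,1\}^T$ and a *stake* $\sigma_z>0$ for each group. Its loss is

$$\frac1m\sum_z\sigma_z\sum_{t\in T_z}|y_t-x_t|.$$

With *private stakes*, any positive stakes may occur. With *equal stakes*, all stakes are $1$.

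Private stakes describe, for example, a worker who cares most about comments aimed at her own community. A non-constant fair opinion exists exactly when $\gcd(m_1,\dots,m_g)>1$.

**Definition 3 (Mechanism).** A mechanism maps the reported types to a vector $y$.

- It is *$\delta$-fair* if all its outputs are.
- It is *$\delta$-truthful* if no worker can lower her loss by more than $\delta$ by misreporting, whatever the others report.
- It is *unanimous* if it outputs $x$ whenever all workers report the same type with a fair opinion $x$.

We omit $\delta$ when it is zero.

A mechanism may use every worker's answer on every task. Our lower bounds therefore hold for any budget.

Let $d(y,x)=\|y-x\|_1/m$. The requester wants to minimize the average disagreement $L(y)=\frac1n\sum_i d(y,x_i)$. Let OPT be its minimum over fair vectors.

**Definition 4 (Price of Truthfulness).** The *ratio* of a mechanism is the least $R$ such that its output satisfies $L(y)\le R\cdot\mathrm{OPT}$ for all types. The *price* of a population is the infimum of the ratios of fair, truthful mechanisms.

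Every mechanism with a finite ratio is unanimous, because $\mathrm{OPT}=0$ when all workers share a fair opinion.

## 4 Finding Optimal Truthful Mechanisms

The first mechanism, **RandomWorker**, draws a worker uniformly and outputs a fair vector that minimizes her loss. The least loss she can have at rate $r$ is $\sum_z\sigma_zw_z|r_z(x)-r|$. The mechanism therefore takes $r$ to be one of her group rates, namely a weighted median. In each group it then only raises, or only lowers, her labels until the rate is $r$. This mechanism is fair and truthful, and it needs one answer per task.

The second mechanism, **Anchor**, is for equal stakes and a group $T_1$ of share $w\ge1/2$. Let $p_t$ be the fraction of workers who answer $1$ on task $t$, and define

$$\phi(p)=\min\Big\{1,\ \max\Big\{0,\ \frac{p-w/2}{1-w}\Big\}\Big\}.$$

1. Set $y_t=\phi(p_t)$ for $t\in T_1$, and let $r=y(T_1)/m_1$.
2. In every other group $z$, sort the tasks by decreasing $p_t$, breaking ties in a fixed way.
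3. Fill these tasks in order, each up to $1$, until $y(T_z)=rm_z$.

### 4.1 Limited Budget

The requester may be unable to pay every worker for every task. She can then draw $k$ workers per task, uniformly with replacement, and replace $p_t$ by the sample fraction $\hat p_t$. Each answer is requested from any given worker with probability $1/n$, so the assignment is $1/n$-diverse in the sense of [1].

## 5 Theoretical Analysis

Two questions arise:

1. Can a fair and truthful mechanism do more than copy a random worker?
2. How much agreement with the crowd must it give up?

We begin with private stakes.

**Theorem 1.** *Suppose that stakes are private and $\gcd(m_1,\dots,m_g)>1$. For every fair, truthful and unanimous mechanism, there is a probability vector $S$ such that*

$$y=\sum_{i=1}^n S[i]\,x_i$$

*whenever all reported opinions $x_1,\dots,x_n$ are fair, whatever the reported stakes.*

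The theorem says that, on fair opinions, the policies of [1] are the only option. The mechanism cannot outvote a dissenter of positive weight, and it cannot reweight workers according to their agreement with others.

For example, suppose that the opinions are random fair labelings, and that each differs from a reference label on task $t$ with probability $\eta<1/2$. Then the output differs from that label with probability exactly $\eta$, for every $n$. For independent workers, the error of majority vote would vanish exponentially in $n$.

**Corollary 1.** *With private stakes and $\gcd(m_1,\dots,m_g)>1$, the price is exactly $1+1/w_{\min}-2/n$. RandomWorker attains it.*

With equal stakes there are only finitely many types, and useful aggregation becomes possible.

**Theorem 2.** *Suppose that stakes are equal.*

*(i) If $w\ge1/2$, Anchor is fair and truthful and has ratio at most $1/w$. With $k\ge2$ answers per task, it remains fair and truthful and has ratio at most $1/\big(w(1-k^{-1/2})\big)$.*

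*(ii) If $n$ is even and some union of groups has share $h>1/2$, the price is at least $1/h$. Hence the price is exactly $1/w$ when $n$ is even and $w>1/2$.*

*(iii) For two groups of equal size, the price is $1$.*

Anchor lets opinions about the majority group set the common rate. The next theorem shows that, without such a group, the conclusion of Theorem 1 can partly return.

For a set $K$ of workers, define its *influence* $\psi(K)$ as the overall rate when $K$ answers $1$ on every task and everyone else answers $0$ on every task.

**Theorem 3.** *Suppose that stakes are equal. For all $n\ge2$, $w_0<1/2$ and $\varepsilon>0$, there is a $\delta>0$ with the following property. Take any population with even group sizes, largest share at most $w_0$ and all other shares at most $\delta$. Take any $\delta$-fair and $\delta$-truthful mechanism for it.*

*(i) If the mechanism is unanimous, there is a probability vector $S$ with $|\psi(K)-\sum_{i\in K}S[i]|\le\varepsilon$ for all $K$.*

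*(ii) The mechanism has ratio at least $3-2/n-\varepsilon$.*

*Conversely, RandomWorker has ratio at most $3-2/n$ for every population.*

The theorem covers, for instance, a population divided into many equal groups of even size. It also tolerates bonuses that depend on the answers, provided they are worth at most $\delta$ in units of loss.

**Corollary 2.** *With equal stakes, even $n$ and rational $w\in(0,1)$, the supremum of the price over populations with largest share $w$ is*

$$\begin{cases}1/w&\text{if }w\ge1/2,\\ 3-2/n&\text{if }w<1/2.\end{cases}$$

To see this at $w=1/2$, apply Theorem 2(ii) to the union of the large group and a very small group. The other cases are immediate. For a large crowd, the worst-case price thus jumps from $2$ to almost $3$ when the largest group falls below one half.

The proofs are in the appendices.

## 6 Conclusions and Future Work

We determined the price of truthfulness under demographic parity in two models. With private stakes and group sizes that share a divisor, a random worker is optimal. With equal stakes, a majority group allows a better mechanism, and this condition is sharp in the worst case.

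Several questions remain. Theorem 3 uses compactness and gives no explicit $\delta$. With equal stakes, we have not determined the price of a fixed population with $w<1/2$, such as three equal groups. Theorem 1 uses exact parity and unbounded ratios between stakes, and we have not treated a fixed positive tolerance or bounded stakes.

## References

[1] N. Goel and B. Faltings. Crowdsourcing with fairness, diversity and budget constraints. *AIES*, 2019.

[2] J. Dressel and H. Farid. The accuracy, fairness, and limits of predicting recidivism. *Science Advances*, 2018.

[3] M. Sap, D. Card, S. Gabriel, Y. Choi and N. A. Smith. The risk of racial bias in hate speech detection. *ACL*, 2019.

[4] Y. Li, H. Sun and W. H. Wang. Towards fair truth discovery from biased crowdsourced answers. *KDD*, 2020.

[5] G. Singer, S. Gruffaz, O. Vo Van, N. Vayatis and A. Kalogeratos. Optimal fair aggregation of crowdsourced noisy labels using demographic parity constraints. arXiv:2601.23221, 2026.

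[6] R. Meir, A. D. Procaccia and J. S. Rosenschein. Algorithms for strategyproof classification. *Artificial Intelligence*, 2012.

[7] R. Meir, S. Almagor, A. Michaely and J. S. Rosenschein. Tight bounds for strategyproof classification. *AAMAS*, 2011.

[8] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 1977.

[9] A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, 1980.

[10] B. Dutta, H. Peters and A. Sen. Strategy-proof cardinal decision schemes. *Social Choice and Welfare*, 2007.

[11] S. Barberà, J. Massó and A. Neme. Voting by committees under constraints. *Journal of Economic Theory*, 2005.

[12] S. Roy and S. Sadhukhan. Formation of committees under constraints through random voting rules. MPRA Paper 110873, 2021.

[13] R. Hortala-Vallve. Inefficiencies on linking decisions. *Social Choice and Welfare*, 2010.

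[14] S. Barberà, A. Bogomolnaia and H. van der Stel. Strategy-proof probabilistic rules for expected utility maximizers. *Mathematical Social Sciences*, 1998.

[15] S. Chen and P. Wang. Strategy-proof choice on strictly convex frontiers. arXiv:2609.26302, 2026.

## A Two Lemmas

Up to a constant, a worker's loss is the negative of a linear function of $y$, which we call her *utility*. Positive rescaling of a utility does not affect truthfulness.

**Lemma 1.** *In a truthful mechanism, fix the reports outside a set $K$ of workers. For every type $u$, no joint report of $K$ gives $u$ a higher utility than the one in which all members report $u$. In particular, merging $K$ into a single worker preserves truthfulness.*

*Proof.* Switch the members of $K$ to the report $u$ one at a time. No switch lowers the utility of $u$. ∎

**Lemma 2.** *Let $H(u,v)\in\mathbb R^2$ be a bounded function of two unit vectors in $\mathbb R^2$. Suppose that, for all $u,u',v,v'$,*

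$$\langle u,H(u,v)\rangle\ge\langle u,H(u',v)\rangle,\qquad \langle v,H(u,v)\rangle\ge\langle v,H(u,v')\rangle.$$

*Call an open quadrant $Q$ settled if $H$ is constant on $Q\times Q$.*

*(a) If $Q$ is settled and $v\notin-Q$, then $H(\cdot,v)$ is constant on $Q$.*

*(b) If $Q$ and $Q'$ are settled, then $H$ is constant on $Q\times Q'$.*

*(c) If all four quadrants are settled, then for $u,v$ off the axes, $H_j(u,v)$ depends only on the signs of $u_j$ and $v_j$.*

*Proof.* Let $u(t)$ and $v(t')$ traverse two closed arcs at unit speed, starting at time $0$, and suppose they are always linearly independent. Write $H(t,t')=H(u(t),v(t'))$ and

$$D(t,t')=H(t,t')-H(t,0)-H(0,t')+H(0,0).$$

We first show that $D=0$. The function $\langle u(t),H(t,t')\rangle=\max_\tau\langle u(t),H(\tau,t')\rangle$ is Lipschitz in $t$. Wherever it is differentiable, its derivative is $\langle\dot u(t),H(t,t')\rangle$. Integrating and subtracting gives the first identity below, and the second is symmetric:

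$$\langle u(t),D(t,t')\rangle=\int_0^t\langle\dot u(\tau),D(\tau,t')\rangle\,d\tau,\qquad \langle v(t'),D(t,t')\rangle=\int_0^{t'}\langle\dot v(\tau),D(t,\tau)\rangle\,d\tau.$$

By independence and compactness, there is a $C$ with $|f|\le C(|\langle u(t),f\rangle|+|\langle v(t'),f\rangle|)$ for all $f\in\mathbb R^2$ and all $t,t'$. Let $B=\sup|D(t,t')|e^{-4C(t+t')}$. Each integral has absolute value at most $Be^{4C(t+t')}/(4C)$. Hence $B\le B/2$, and $D=0$.

(a) We prove more: $H(\cdot,v)$ is constant on every closed arc $J\subset Q$ that avoids $-v$. This is clear if $v\in Q$. Otherwise $v$ lies in one of the two open arcs that form the complement of $J\cup-J$. That arc contains some $v'\in Q$. Since $D=0$, the increments of $H(\cdot,v)$ along $J$ equal those of $H(\cdot,v')$, which vanish.

(b) If $Q'\ne-Q$, apply (a) to each argument. If $Q'=-Q$, parametrize the arguments as $u(t)$ and $-u(t')$. By the statement just proved, $H$ equals a constant $f^-$ on $\{t<t'\}$ and a constant $f^+$ on $\{t>t'\}$. Continuity of $\langle u,H(u,v)\rangle$ in $u$ gives $\langle u(t'),f^+-f^-\rangle=0$ for every $t'$, so $f^+=f^-$.

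Let $f$ be the value of $H$ at $t=t'$. The function $t\mapsto\langle u(t),f-f^+\rangle$ is nonpositive for $t\ne t'$ and nonnegative at $t'$. So it and its derivative vanish at $t'$, which gives $f=f^+$.

(c) Let $u$ approach the $j$-th axis from two adjacent quadrants. By (b) and continuity of $\langle u,H(u,v)\rangle$, the coordinate $H_j$ has the same value in both. The same holds for $v$. ∎

We apply Lemma 2 to two linear functions $p,q$ of the output such that every direction $u_1p+u_2q$ is the utility of some type. We choose one type per direction and let $H$ record $(p,q)$. The constants in (b) and (c) do not depend on this choice, since two choices can be combined on different parts of a quadrant.

A quadrant is settled if some profile of reports optimizes both $p$ and $q$ in the directions given by its signs. Indeed, Lemma 1 gives this optimum when both workers report the same type from the quadrant, and worker 2 can always copy worker 1.

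## B Proof of Theorem 1

We may allow zero stakes. To extend a mechanism to them, replace every zero stake by $1/j$ and take a cluster point, as $j\to\infty$, in the compact product topology. The extension is fair and truthful, and it agrees with the original on positive stakes.

Steps 1–6 treat two workers. Let $\lambda\in[0,1]^T$ be the output when worker 1 reports all ones and worker 2 reports all zeros, with unit stakes. Let $\mu$ be the output with these reports exchanged.

We use two symmetries. Exchanging the workers exchanges $\lambda$ and $\mu$. Flipping all labels replaces $(\lambda,\mu)$ by $(1-\mu,1-\lambda)$.

A report *guarantees* a property if the output has that property whatever the other worker reports. For $X\subseteq T_z$, write $X^c=T_z\setminus X$. Call $X$ *admissible* if it is the set of ones in $T_z$ of a non-constant fair opinion. By the assumption on group sizes, admissible sets exist and every $m_z\ge2$.

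**Step 1: Types that concern one group.** Let $\emptyset\ne X\subsetneq T_z$. On fair vectors,

$$u_1y(X)+u_2y(X^c)=\tfrac{u_1-u_2}2\big(y(X)-y(X^c)\big)+\tfrac{u_1+u_2}2\,m_z\,r(y).$$

The first term comes from an opinion on $T_z$, and the second from a constant opinion on the other groups. So every such function is the utility of a type. We call it an *$X$-type* if $u_1,u_2\ne0$.

By unanimity, the quadrants $(+,+)$ and $(-,-)$ are settled. If $X$ is admissible, all four are settled, since the complement of a fair opinion is fair. Suppose that the workers report $X$-types $u$ and $v$, and that either $X$ is admissible or each worker's two coefficients have the same sign. Lemma 2 gives

$$y(X)=|X|,\ \lambda(X),\ \mu(X),\ 0\quad\text{for signs of }(u_1,v_1)\text{ equal to }{++},\ {+-},\ {-+},\ {--}.\tag{1}$$

The same holds for $X^c$. Under the same proviso, an $X$-type of worker 1 guarantees

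$$y(X)\ge\lambda(X)\ \text{ if }u_1>0,\qquad y(X)\le\mu(X)\ \text{ if }u_1<0.\tag{2}$$

Otherwise worker 2 would gain by lying when her type is $\mp(y(X)+\epsilon y(X^c))$ and $\epsilon>0$ is small.

**Step 2: From sets to single tasks.** We claim that a report of worker 1 that guarantees $y(X)\ge\lambda(X)$, for some $X\subseteq T_z$, guarantees $y_t\ge\lambda_t$ for every $t\in X$.

Write $u^{t,\epsilon}=y_t+\epsilon y(T_z\setminus\{t\})$ and let $v=-u^{t,\epsilon}$. By (2) for worker 2, the report $v$ guarantees $y(T_z)\le\lambda(T_z)$. For $t'\in T_z$, the report $u^{t',\epsilon'}$ of worker 1 guarantees the reverse inequality on both $\{t'\}$ and $T_z\setminus\{t'\}$. So $y_{t'}=\lambda_{t'}$ at the profile $(u^{t',\epsilon'},v)$. Truthfulness for worker 1, as $\epsilon'\to0$, shows that $v$ guarantees $y_{t'}\le\lambda_{t'}$ for every $t'\in T_z$.

When $v$ meets the report in the claim, we therefore have $y=\lambda$ on $X$. In particular, $y_t=\lambda_t$. Truthfulness for worker 2, as $\epsilon\to0$, proves the claim.

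By flipping labels, a guarantee of $y(X)\le\mu(X)$ also passes to single tasks.

**Step 3: What a fair opinion guarantees.** Let worker 1 report a fair opinion $x$ with positive stakes. We show that this guarantees

$$y_t\ge\lambda_t\ \text{ if }x_t=1,\qquad y_t\le\mu_t\ \text{ if }x_t=0.\tag{3}$$

For constant $x$, this is (2) applied to singletons. Otherwise fix $z$, and let $X$ be her set of ones in $T_z$. After rescaling, her utility is $a+c$, where $c=y(X)-y(X^c)$ and $a$ comes from the other groups.

Every direction in the span of $a$ and $c$ is a utility, and the quadrant $(+,+)$ is settled by unanimity at $x$. By Lemma 2(a), the value of $c$ at the profile $(\epsilon a+c,-c)$ is the same for all $\epsilon>0$. Worker 1 could instead report $c$, which by (1) gives the value $c^*=\lambda(X)-\mu(X^c)$. Letting $\epsilon\to0$ shows that $c\ge c^*$ at $(a+c,-c)$. Since the report $-c$ minimizes $c$, the report $a+c$ guarantees $c\ge c^*$.

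Now let worker 2 report $-y(X)+\kappa y(X^c)$, with $\kappa>0$. By (2), she guarantees $y(X)\le\lambda(X)$ and $y(X^c)\ge\mu(X^c)$. Against $a+c$, both are equalities because $c\ge c^*$. Truthfulness for worker 2, as $\kappa\to0$ and $\kappa\to\infty$, shows that $a+c$ guarantees $y(X)\ge\lambda(X)$ and $y(X^c)\le\mu(X^c)$. Step 2 now gives (3).

By (2) and Step 2, statement (3) also holds inside $T_z$ for an $X$-type with signs $(+,-)$ and admissible $X$.

**Step 4: Waste within one group.** Let the workers report fair opinions $x,x'$. By (3) for both workers, the output is determined wherever they disagree. It is $\lambda_t$ if only worker 1 says $1$, and $\mu_t$ if only worker 2 does.

Let $y^0$ take these values, and take the common opinion wherever they agree. Define the *waste* in group $z$ as

$$b_z=\sum_{t\in T_z}|y_t-y^0_t|.$$

Each worker's disagreement with the output in $T_z$ equals her disagreement with $y^0$ plus $b_z$. We will use the following observation twice.

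> **(W)** Consider a family of profiles indexed by arbitrary positive weight vectors $\omega,\omega'$ for the two workers. Suppose their utilities are, up to constants, $-\langle\omega,b\rangle$ and $-\langle\omega',b\rangle$ for a common vector $b\ge0$. If $b$ comes arbitrarily close to $0$ in the family, then $b=0$ throughout.

Indeed, switching both workers to $\omega$, one at a time, never increases $\langle\omega,b\rangle$. So $b=0$ at $(\omega,\omega)$. Worker 2 can report $\omega$, so $b=0$ at $(\omega,\omega')$ too.

Let $X,X'$ be the sets of ones of $x,x'$ in $T_z$. We claim that there is no waste in $T_z$ when the workers report

$$y(X)-y(X^c)\quad\text{and}\quad y(X')-y(X'^c).\tag{4}$$

If $X$ or $X'$ is empty or all of $T_z$, this follows from (1). Otherwise consider the types $\omega_1y(X)-\omega_2y(X^c)$ and $\omega_1'y(X')-\omega_2'y(X'^c)$. Split the waste into its parts on $X\cap X'$ and on $X^c\cap X'^c$, and take $\omega=(1,\epsilon)$ and $\omega'=(\epsilon,1)$.

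By (1) and (3), worker 1 could report all ones and obtain $y(X)\ge y^0(X)$. So the first part is at most $\epsilon m$. Worker 2 could report all zeros and obtain $y(X'^c)\le y^0(X'^c)$. So the second part is at most $\epsilon m$. Observation (W) proves the claim.

Finally, give both workers their full opinions $x,x'$, with stake $1$ on group $z$ and stake $\epsilon$ elsewhere. Switch them from the reports (4) to these types, one at a time. By truthfulness, each switch raises $b_z$ by at most $\epsilon m$. At these stakes, therefore,

$$b_z\to0\quad\text{and}\quad r(y)\to r_z(y^0)\qquad\text{as }\epsilon\to0.\tag{5}$$

**Step 5: The weights are constant and sum to one.** Take $x'=0$. Then $y\ge y^0$ in every coordinate, so (5) gives $r_z(y^0)\ge r_{z'}(y^0)$ for all $z,z'$. Hence these rates are equal.

Take a non-constant fair $x$ and permute it inside $T_z$ only. The other groups' rates under $y^0$ are unchanged, so $\lambda(X)$ is the same for all sets $X\subset T_z$ of a fixed size strictly between $0$ and $m_z$. Thus $\lambda$ is constant on each group. Since $\lambda$ is fair, it is constant on $T$. The same holds for $\mu$, and we now treat both as numbers.

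Let $\rho$ be the rate of this $x$. Let $x'$ be the complement of $x$ outside $T_z$. Inside $T_z$, let its set of ones $X'$ have size $m_z-|X|$ and intersect $X$. Then $x'$ is fair. The workers disagree everywhere outside $T_z$, so $r(y)=\lambda\rho+\mu(1-\rho)$. On the other hand,

$$r_z(y^0)=\lambda\rho+\mu(1-\rho)+(1-\lambda-\mu)\frac{|X\cap X'|}{m_z}.$$

By (5), $\lambda+\mu=1$. So for all fair opinions, $y^0=\lambda x+\mu x'$, which is a fair vector.

**Step 6: There is no waste.** Call a group *mixed* if it contains a task on which both workers say $1$ and a task on which both say $0$. In a group that is not mixed, $y-y^0$ has a single sign, so $b_z=m_z|r(y)-r(y^0)|$.

We prove $y=y^0$ for all positive stakes, by induction on the number of mixed groups. By (W), it suffices to find stakes that make all the waste arbitrarily small.

If at most one group is mixed, apply (5) to it, or to any group if none is mixed. Its waste tends to zero and $r(y)\to r(y^0)$. The waste in all other groups then tends to zero too.

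Otherwise take two mixed groups $z\ne z'$. Give worker 1 stake $\epsilon$ on $z$, give worker 2 stake $\epsilon$ on $z'$, and set all other stakes to $1$. Worker 1 could permute her opinion inside $T_z$ so that her ones overlap those of worker 2 as little as possible. Her opinion would stay fair and $z$ would cease to be mixed. By induction, this report produces no waste.

Truthfulness therefore bounds the total waste outside $T_z$ by $\epsilon m$. The same argument for worker 2 bounds the waste outside $T_{z'}$. This completes the proof for two workers.

**Step 7: Any number of workers.** We use induction on $n$. Let $S[i]$ be the weight of worker $i$ in the two-worker mechanism obtained by merging everyone else.

Fix a report of worker $n$ with fair opinion $x_n$. By (3) and Step 5,

$$y-S[n]x_n\in[0,1-S[n]]^T$$

whenever the others make a common report. Since $\pm y_t$ are utilities, Lemma 1 extends this to arbitrary reports.

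If $S[n]<1$, then $(y-S[n]x_n)/(1-S[n])$ is therefore a fair and truthful mechanism for the other workers. It is unanimous by the two-worker case. By induction, on fair opinions,

$$y=S[n]x_n+\sum_{i<n}S'[i]x_i,$$

where the weights $S'[i]\ge0$ sum to $1-S[n]$. If $S[n]=1$, this holds with $S'=0$.

The weights $S'$ could depend on the report of worker $n$. To rule this out, let everyone except $i$ copy that report, and let $i$ report a different fair opinion. The two-worker case gives $S'[i]=S[i]$. ∎

## C Proofs of the Ratios

**RandomWorker.** Let $y^*$ be optimal and let $D_i=d(y^*,x_i)$. Let $\tau_i$ be the output when worker $i$ is drawn. If $d(\tau_i,x_i)\le\gamma D_i$ for all $i$, the triangle inequality gives

$$L(y)\le\frac1n\sum_i d(\tau_i,x_i)+\frac1{n^2}\sum_{i\ne j}(D_i+D_j)\le\Big(\gamma+2-\frac2n\Big)\mathrm{OPT}.$$

With equal stakes, $\gamma=1$ works by the choice of $\tau_i$. With private stakes, let $\tau_i$ have rate $r_z(x_i)$, and put $e_{z'}=|r_{z'}(x_i)-r(y^*)|$. Since $\sum_{z'}w_{z'}e_{z'}\le D_i$ and $w_{\min}\le1/2$,

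$$d(\tau_i,x_i)\le\sum_{z'\ne z}w_{z'}e_{z'}+(1-w_z)e_z\le\Big(\frac1{w_{\min}}-1\Big)D_i.$$

This proves the upper bounds in Corollary 1 and Theorem 3.

**Lower bound in Corollary 1.** Suppose one worker says $1$ exactly on a union of groups of share $h$, and all others say $0$ everywhere. A fair output of rate $r$ satisfies

$$nL=h+(n-2h)r,\qquad\text{while}\qquad n\,\mathrm{OPT}\le h.\tag{6}$$

A mechanism with finite ratio is unanimous, so Theorem 1 gives a worker $i$ with $S[i]\ge1/n$. Let her say $1$ exactly on the smallest group. Make her stake there so large that her loss strictly decreases with $r$. She could obtain rate $S[i]$ by reporting all ones, so $r\ge1/n$. Now apply (6) with $h=w_{\min}$. ∎

**Theorem 2(i), truthfulness.** Start from any report of a worker and correct her answers on $T_1$. Every label in $T_1$ moves weakly toward her opinion; let the total movement be $\Delta$. The rate changes by at most $\Delta/m_1$. The labels in the other groups then move by at most $\Delta(m-m_1)/m_1\le\Delta$ in total. So her loss does not increase.

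Next correct her remaining answers one at a time. A correction on task $t$ moves $y_t$ toward her opinion by some $\Delta'\ge0$. The other labels in that group move in the opposite direction by $\Delta'$ in total. Again her loss does not increase.

Both arguments apply to every fixed sample of workers. Fairness holds by construction.

**Theorem 2(i), ratio.** Let $\ell(p,y)=p(1-y)+(1-p)y$, so that $mL(y)=\sum_t\ell(p_t,y_t)$. We claim that, for all $p,y\in[0,1]$,

$$\ell(p,\phi(p))+\frac{1-w}{w}\,|\phi(p)-y|\le\frac1w\,\ell(p,y).\tag{7}$$

The left side is convex in $y$, the right side is affine, and $\phi(1-p)=1-\phi(p)$. It therefore suffices to check $y=0$, where (7) reads $\phi(p)(1-2wp)\le(1-w)p$. This is clear if $\phi(p)=0$ or $2wp\ge1$. Otherwise it follows from

$$(1-w)^2p-(p-w/2)(1-2wp)=2w(p-1/2)^2\ge0.$$

Let $y^*$ be any fair vector, with rate $r^*$. Outside $T_1$, the sorted filling at rate $r^*$ costs no more than $y^*$. Changing that rate to $r$ adds at most

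$$(m-m_1)|r-r^*|\le\frac{1-w}{w}\sum_{t\in T_1}|\phi(p_t)-y_t^*|$$

to $mL$. Summing (7) over $T_1$ gives $L(y)\le L(y^*)/w$.

For the sampled version, put $\gamma=1/(1-k^{-1/2})$ and $Z=\gamma(2\hat p-1)-(2p-1)$. For every $y\in[0,1]$,

$$\ell(p,y)-\gamma\ell(\hat p,y)\le\tfrac12\big(1-\gamma+|Z|\big).$$

Moreover,

$$\mathbb EZ^2=(\gamma-1)^2(2p-1)^2+4\gamma^2p(1-p)/k=(\gamma-1)^2.$$

So $\mathbb E|Z|\le\gamma-1$. Writing $\hat L$ for the cost computed from $\hat p$, we obtain

$$\mathbb EL(y)\le\gamma\,\mathbb E\hat L(y)\le\frac\gamma w\,\mathbb E\hat L(y^*)=\frac\gamma w\,L(y^*).\qquad∎$$

**Theorem 2(ii).** Let half the workers report all ones and half report all zeros. By flipping labels, assume the output has rate $r\le1/2$.

One at a time, change the latter workers' opinions to $0$ on the union of share $h$ and $1$ elsewhere. Both the old and the new type strictly prefer smaller rates, and each can imitate the other. So $r$ does not change. At the final profile,

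$$L=\tfrac12\big[(1-r)+hr+(1-h)(1-r)\big]\ge\tfrac12,$$

whereas the all-ones output costs $h/2$. ∎

**Theorem 2(iii).** Exchange the names of the two labels in the second group. Fairness then means $y(T)=m/2$, and the sorted filling of all tasks is optimal. This is approval voting for a committee of fixed size, whose truthfulness is well known. It also follows from the one-answer-at-a-time argument above. ∎

## D Proof of Theorem 3

We first analyze a three-dimensional limit of the problem. Let

$$\mathcal O=\{(s,a,c):\ |a|,|c|\le\min(s,2-s)\}.$$

This is the octahedron with vertices $(0,0,0)$, $(2,0,0)$ and $(1,\pm1,\pm1)$.

The *reduced types* are the utilities $\pm s$ and $\theta s+\xi a+\zeta c$, up to positive scaling. Here $\theta\in\mathbb R$, and $\xi,\zeta\in\{-1,0,1\}$ are not both zero. A *reduced rule* is a truthful map from profiles of these types to $\mathcal O$ that maximizes $u$ over $\mathcal O$ whenever everyone reports $u$. Its influence $\psi(K)$ is half the first coordinate when $K$ reports $s$ and the others report $-s$.

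**Lemma 3.** *In every reduced rule, $\psi(K)=\sum_{i\in K}\psi(\{i\})$.*

*Proof.* Average the rule over the four sign changes of $(a,c)$, applied to both reports and outputs. This gives a reduced rule with the same $\psi$, in which $a=c=0$ whenever all reports are $\pm s$. All rules derived from it below inherit this property.

*Two workers.* Write $\psi_i=\psi(\{i\})$, $\pi_1=(c+a)/2$ and $\pi_2=(c-a)/2$. For each $\pi\in\{a,c,\pi_1,\pi_2\}$, the coordinates

$$p=(s+\pi)/2,\qquad q=(s-\pi)/2$$

map $\mathcal O$ onto $[0,1]^2$. Every direction in their span is a reduced type, and all four quadrants are settled. Apply Lemma 2(c), and evaluate its constants at the reports $\pm s=\pm(p+q)$. For types in this span with nonzero coefficients, we get

$$p=\psi(\text{workers who want }p\text{ large}),\qquad q=\psi(\text{workers who want }q\text{ large}).\tag{8}$$

For $|\theta|<1$, let $u_\theta=\theta s+\pi_1$ and $v_\theta=\theta s+\pi_2$.

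- At $(u_\theta,-s)$, equation (8) gives $s=\pi_1=\psi_1$. In $\mathcal O$, this forces $a=c$, so $\pi_2=0$.
- At $(s,v_\theta)$, it gives $s=1+\psi_1$ and $\pi_2=2-s$. This forces $c=-a$, so $\pi_1=0$.

Let $0<t<1$. Since worker 2 can report $-s$, every profile $(u_\theta,v_{-t})$ satisfies

$$-ts+\pi_2\ge-t\psi_1.\tag{9}$$

We examine three profiles as $t\to1$.

At $(u_t,v_{-t})$, worker 1 can report $s$, so $ts+\pi_1\ge t(1+\psi_1)$. Adding (9) gives $c\ge t$. Hence $s\to1$ and $\pi_1\ge\psi_1-o(1)$.

At $(u_{1/2},v_{-t})$, worker 1 can report $u_t$, so $s/2+\pi_1\ge1/2+\psi_1-o(1)$. Adding (9) gives $c-s/2\ge1/2-o(1)$. Since $c\le s$, we have $s\ge1-o(1)$. Then (9) gives $s/2+\pi_2\ge3/2-\psi_1-o(1)$.

At $(u_{1/2},v_{1/2})$, worker 2 can report $v_{-t}$, so $s/2+\pi_2\ge3/2-\psi_1$. Symmetrically, $s/2+\pi_1\ge3/2-\psi_2$. The left sides sum to $s+c\le2$. Therefore $\psi_1+\psi_2\ge1$.

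Reflecting $s\mapsto2-s$ gives a reduced rule with influences $1-\psi_2$ and $1-\psi_1$. Applying the same inequality to it shows that $\psi_1+\psi_2=1$.

*More workers.* Let $K=K_1\cup K_2$, with $K_1,K_2$ disjoint and nonempty. If $K$ contains everyone, merging each part gives $\psi(K_1)+\psi(K_2)=1=\psi(K)$.

Otherwise, merge $K$ and merge its complement, and let the complement report $-s$. Use (8) with $\pi=a$ and $\pi=c$, for the types $p+\epsilon q$ and $\epsilon p+q$. By Lemma 1, as $\epsilon\to0$, every joint report of $K$ gives $p,q\le\psi(K)$. Thus every such output lies in $\psi(K)\mathcal O$. By (8), the common reports $\pm s,\pm\pi_1,\pm\pi_2$ attain all the vertices of this smaller octahedron.

If $\psi(K)=0$, then $\psi(K_1)=\psi(K_2)=0$. Otherwise divide the output by $\psi(K)$ and merge each of $K_1,K_2$. By Lemma 1, this is a reduced rule for two workers. Hence $\psi(K_1)+\psi(K_2)=\psi(K)$. ∎

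**Proof of Theorem 3(i).** Suppose the statement fails along a sequence of populations and mechanisms with $\delta\to0$. Call the groups other than the largest *small*. Choose disjoint unions $A,C$ of small groups, each with share in $[\sqrt\delta,\sqrt\delta+\delta]$. Split every group into two equal halves.

For an output $y$, let $s=2r(y)$. Let $a$ be the mean label on the first halves in $A$ minus the mean label on the second halves in $A$. Define $c$ in the same way on $C$. By $\delta$-fairness,

$$|a|,|c|\le\min(s,2-s)+2\delta.$$

Represent the types $s$ and $-s$ by the all-ones and all-zeros opinions. Represent $\theta s+\xi a+\zeta c$ as follows.

- On $A$, say $1$ on the first halves if $\xi=1$, on the second halves if $\xi=-1$, and nowhere if $\xi=0$. Treat $C$ in the same way, using $\zeta$.
- On each remaining group, use a constant opinion. Among all groups with a constant opinion, make the share of ones minus the share of zeros equal to $\theta\sqrt\delta+O(\delta)$.

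The second choice is possible for fixed $\theta$ and small $\delta$. Start with zeros and switch the small groups outside $A\cup C$ one at a time. The difference moves from $-1+o(1)$ to at least $1-2w_0-o(1)>0$, in steps of at most $2\delta$. For the finitely many earlier members of the sequence, choose the opinion arbitrarily.

On $\delta$-fair outputs, this opinion has loss

$$\text{constant}-\frac{\sqrt\delta}{2}\,(\theta s+\xi a+\zeta c)+O(\delta).$$

Each mechanism thus induces a bounded map from profiles of reduced types to triples $(s,a,c)$. Each fixed truthfulness inequality holds for these maps with error $O(\sqrt\delta)$.

Every vertex of $\mathcal O$ comes from an exactly fair opinion: all zeros, all ones, or a suitable half of each group. By unanimity and the switching argument of Lemma 1, a common report $u$ therefore maximizes $u$ over $\mathcal O$ up to $O(n\sqrt\delta)$.

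By Tychonoff's theorem, the induced maps have a cluster point in the product topology. Each condition above involves at most two profiles, so the cluster point is a reduced rule. By Lemma 3, its influence is given by a probability vector. Since there are finitely many sets $K$, some mechanism in the sequence has all its influences within $\varepsilon$ of these values. This is a contradiction. ∎

**Proof of Theorem 3(ii).** We may assume that the ratio is finite, so the mechanism is unanimous. Fix a small $\eta>0$. By part (i), for small enough $\delta$ some worker $i$ has $\psi(\{i\})\ge1/n-\eta$.

Let her say $1$ exactly on a union of small groups with share $h\in[1/2+\eta,\,1/2+\eta+\delta]$. Let all others say $0$ everywhere. At an output of overall rate $r$, her loss is within $\delta$ of $h-(2h-1)r$. She could report all ones, so $\delta$-truthfulness gives

$$r\ge\frac1n-\eta-\frac{3\delta}{2\eta}.$$

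As in (6), we have $nL\ge h+(n-2h)r-\delta$ and $n\,\mathrm{OPT}\le h$. The ratio is therefore at least

$$1+\frac{(n-2h)r-\delta}{h}.$$

Choosing first $\eta$ and then $\delta$ small enough makes this at least $3-2/n-\varepsilon$. ∎
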